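\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{The Maximum Entropy on the Mean Method for Singular Blurs: Stable Recovery with Log-Concave Ridge Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

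\begin{document}
\maketitle

\begin{abstract}
The maximum entropy on the mean (MEM) method recovers a probability distribution on images from a finite-dimensional dual problem. Rioux, Choksi, Hoheisel, Mar\'echal and Scarvelis proved that, for a nonsingular blur, the mean of this distribution is Lipschitz in the data, uniformly in the fidelity parameter $\alpha$. We remove the nonsingularity assumption for several large families of priors, and we control the whole distribution in the Wasserstein distance $W_1$. The result covers every log-concave prior whose potential is a sum of convex functions of finitely many fixed linear forms, with a constant depending only on the forms and the blur. It also covers every prior with a positive Lipschitz density on a polytope. For the latter priors and quadratic fidelity, we extend the primal-dual recovery formula to $\alpha=\infty$ for arbitrary data, with the sharp rate $\alpha^{-1/2}$. Some restriction on the prior is necessary. The estimate can fail for a positive H\"older density on a box, and it holds for all blurs, uniformly over the exponential tilts of a compactly supported prior, only if the convex hull of the support is a polytope.
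\end{abstract}

\section{Introduction}

Blurring destroys information. A camera records fewer pixels than contribute to the picture, and the transfer function of a motion blur has zeros, so the matrix of a deblurring problem often has a null space. The component of the image in this null space is supplied by the regularizer, and one would like it to depend stably on the data. This article studies that question for the method of \emph{Maximum Entropy on the Mean} (MEM).

The method grew out of Jaynes' principle \cite{Jaynes}; see \cite{LBD} for its development. We use the formulation of Rioux, Choksi, Hoheisel, Mar\'echal and Scarvelis \cite{RCHMS}. Given a prior $\mu$ on $\R^d$, a matrix $C\in\R^{m\times d}$ and data $b\in\R^m$, one solves
\begin{equation}\label{eq:primal}
\min_{\rho}\big\{\cK(\rho,\mu)+g(b-C\E_\rho[X])\big\}
\end{equation}
over probability measures with finite first moment, where $\cK$ is the Kullback--Leibler divergence. The image estimate is the mean $\bar x(b)$ of the minimizer $\bar\rho(b)$.

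In \cite{RCHMS} the prior has compact support, $C$ is nonsingular, and the fidelity is quadratic: $g=\frac\alpha2\norm{\cdot}^2$ with $0<\alpha<\infty$. The duality theorem \cite[Thm.~2]{RCHMS} recovers $\bar\rho(b)$ as an exponential tilt of $\mu$. The stability theorem \cite[Thm.~3]{RCHMS} states that
\begin{equation}\label{eq:old}
\norm{\bar x(b_1)-\bar x(b_2)}\le\frac{2}{\sigma_{\min}(C)}\norm{b_1-b_2}.
\end{equation}
It matters that this constant is free of $\alpha$, which is as large as $10^6$ in the experiments of \cite{RCHMS}. For singular $C$, strong convexity only gives a constant of order $\sqrt\alpha$, and for general priors this exponent cannot be lowered (Remark \ref{rem:basic} and Example \ref{ex:holder}).

For suitable priors we prove, for \emph{every} matrix $C$, the estimate
\begin{equation}\label{eq:main}
\norm{\bar x(b_1)-\bar x(b_2)}\le W_1\big(\bar\rho(b_1),\bar\rho(b_2)\big)\le K\norm{b_1-b_2}.
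\end{equation}
One constant $K$ serves all $\alpha$, and indeed all \emph{separable fidelities}, by which we mean $g(r)=\sum_jg_j(r_j)$ with convex $g_j:\R\to[0,\infty)$. The principal example is the family of \emph{log-concave ridge priors}
\begin{equation}\label{eq:ridge}
\dd\mu\propto\exp\Big(-\sum_{k=1}^N\phi_k(\ip{a_k}{x})\Big)\dd x.
\end{equation}
Here the filters $a_1,\dots,a_N$ are fixed and span $\R^d$. The potentials $\phi_k:\R\to\R\cup\{+\infty\}$ are arbitrary lower semicontinuous convex functions for which the total mass is positive and finite. Uniform measures on polytopes and anisotropic total variation priors with box constraints are of this form. Our results are as follows.

\begin{itemize}
\item Estimate \eqref{eq:main} holds for all priors \eqref{eq:ridge}, with $K$ depending only on $C$ and the filters. It also holds for any positive Lipschitz density on a polytope, log-concave or not, with $K$ depending on $C$ and the prior (Theorem \ref{thm:main}). The proof rests on a criterion which reduces all matrices to a single scalar measurement (Theorem \ref{thm:criterion}).
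\item For quadratic fidelity, we find the best image-level constant for product priors. For ridge priors with integer filters and integer $C$, we bound $K$ by a single exponential (Theorem \ref{thm:size}).
\item For positive Lipschitz densities on polytopes and quadratic fidelity, the recovery formula extends to $\alpha=\infty$ for every $b$ (Theorem \ref{thm:limit}). This includes data that no measure of finite entropy can fit.
\item If \eqref{eq:main} holds for every $C$, uniformly over the tilts of a compactly supported prior, then the convex hull of the support is a polytope (Theorem \ref{thm:polytope}).
\end{itemize}

After the preliminaries, Section \ref{sec:mem} treats the dual problem and the criterion. Section \ref{sec:stab} contains the stability analysis, and Section \ref{sec:limit} the passage to infinite fidelity. Section \ref{sec:prior} shows what goes wrong for other priors.

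\subsection{Current Results}

Vaisbourd et al.\ \cite{VCGHS} developed MEM for priors with unbounded support. King-Roskamp, Choksi and Hoheisel \cite{KCH} allowed general $C$ and studied perturbations of the prior. Their rate for empirical priors was improved in \cite{KRCH}, where $\alpha$ is fixed and the constants grow with it. For discrete priors, Straszak and Vishnoi \cite{SV} proved a H\"older-type estimate for the maximum entropy distribution in terms of its mean.

The closest antecedent of \eqref{eq:main} is the theorem of Dikin, Stewart and Todd \cite{Dikin,Stewart,Todd} that weighted least-squares solutions are bounded uniformly over diagonal weights. Forsgren and Sporre \cite{FS} extended it to nonnegative combinations of fixed semidefinite matrices. At the image level, these results can be applied to product, finitely supported and Gaussian ridge priors, whose covariance or precision matrices visibly have that form. Theorem \ref{thm:size}(i) is such an application. A general prior \eqref{eq:ridge} has no explicit covariance, and we know of no earlier estimate for it that is uniform in $\alpha$ when $C$ is singular.

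We treat these priors by the standard synchronous coupling of Langevin diffusions. The coupled paths are controlled by Lemma \ref{lem:sign}, a continuous-time form of the boundedness of successive projections onto hyperplanes \cite{ADW,Meshulam}. Its proof uses a convex Lyapunov function in the spirit of Dupuis and Ishii \cite{DI}. Completing an exponential family by families on faces of positive mass is classical \cite{BN,CM}; in Theorem \ref{thm:limit}(ii) the proper faces have mass zero.

\section{Preliminaries}

Norms are Euclidean, and $\Pi_R$ is the orthogonal projection onto a subspace $R$. We write $X$ for the identity random vector on $\R^d$ and $X_c=\ip{c}{X}$. As usual, $\cK(\rho,\mu)=\int\log\frac{\dd\rho}{\dd\mu}\dd\rho$ if $\rho\ll\mu$, and $\cK(\rho,\mu)=+\infty$ otherwise. The Wasserstein distance is
\[
W_1(\rho,\rho')=\sup\{\E_\rho[f]-\E_{\rho'}[f]: f\text{ is $1$-Lipschitz}\}.
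\]
It dominates the distance between the means. On probability measures over a compact set it is complete and metrizes weak convergence.

Let $L_\mu(\theta)=\log\int e^{\ip\theta x}\dd\mu$ and $\Theta_\mu=\{L_\mu<\infty\}$. This set is convex and contains $0$. We call $\mu$ \emph{regular} if $\Theta_\mu$ is open, as it is when $\mu$ has compact support. For $\theta\in\Theta_\mu$ the \emph{tilt} $\dd\mu_\theta=e^{\ip\theta x-L_\mu(\theta)}\dd\mu$ is then regular too. Its mean is $x_\mu(\theta)=\nabla L_\mu(\theta)$, and for Lipschitz $f$,
\begin{equation}\label{eq:deriv}
\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\E_{\mu_{\theta+tc}}[f]=\Cov_{\mu_\theta}(f,X_c).
\end{equation}
If $\mu$ has compact support, then
\begin{equation}\label{eq:range}
x_\mu(\R^d)=\ri\conv\supp\mu;
\end{equation}
see \cite[Thm.~9.2]{BN}, applied in the affine hull of the support. With $X'$ an independent copy of $X$, we have
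\begin{equation}\label{eq:copy}
\Cov(f,h)=\tfrac12\E\big[(f(X)-f(X'))(h(X)-h(X'))\big].
\end{equation}

Finally, a convex function $V$ with $0<\int e^{-V}\dd x<\infty$ is bounded below by $\epsilon\norm x-\text{const}$ for some $\epsilon>0$. Hence the priors \eqref{eq:ridge} are regular. Since the filters span $\R^d$, this family is closed under tilting.

\section{The MEM Method}\label{sec:mem}

\subsection{Dual Problem}

We need the duality theorem of \cite{RCHMS} in the following form. This extension is routine (compare \cite{LBD,VCGHS,KCH}), and we include its short proof.

\begin{proposition}\label{prop:dual}
Let $\mu$ be regular, $g$ a separable fidelity and $C$ arbitrary. The value of \eqref{eq:primal} equals
\begin{equation}\label{eq:dual}
\max_{\lambda\in\R^m}\big\{\ip b\lambda-g^*(\lambda)-L_\mu(C^T\lambda)\big\}.
\end{equation}
The maximizers are the $\lambda$ with $C^T\lambda\in\Theta_\mu$ and
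\begin{equation}\label{eq:opt}
\lambda\in\partial g\big(b-Cx_\mu(C^T\lambda)\big).
\end{equation}
For any of them, $\bar\rho(b)=\mu_{C^T\lambda}$ is the unique minimizer of \eqref{eq:primal}.
\end{proposition}

\begin{proof}
The dual objective is concave, upper semicontinuous and finite at $0$. It tends to $-\infty$ at infinity, because $g^*$ is superlinear and $L_\mu(\theta)\ge\ip{\theta}{\E_\mu[X]}$. Thus a maximizer $\lambda$ exists. Since $L_\mu$ is smooth on its open domain, the optimality condition is $b-Cx_\mu(C^T\lambda)\in\partial g^*(\lambda)$, which is \eqref{eq:opt}. For any $\rho$ with finite first moment,
\[
\cK(\rho,\mu)=\cK(\rho,\mu_{C^T\lambda})+\ip{\lambda}{C\E_\rho[X]}-L_\mu(C^T\lambda).
\]
By the Fenchel--Young inequality, the primal objective at $\rho$ is at least the dual value plus $\cK(\rho,\mu_{C^T\lambda})$. By \eqref{eq:opt}, equality holds at $\rho=\mu_{C^T\lambda}$.
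\end{proof}

Let $\lambda_1,\lambda_2$ be dual solutions for $b_1,b_2$, and let $\Delta$ denote the second value of a quantity minus the first. Put $\theta_t=C^T(\lambda_1+t\Delta\lambda)$. By \eqref{eq:deriv},
\begin{equation}\label{eq:secant}
\Delta\bar x=\bar\Sigma C^T\Delta\lambda,\qquad\bar\Sigma=\int_0^1\Cov_{\mu_{\theta_t}}(X)\dd t.
\end{equation}

\begin{remark}\label{rem:basic}
For quadratic fidelity, \eqref{eq:opt} reads
\begin{equation}\label{eq:quad}
b=Cx_\mu(C^T\lambda)+\lambda/\alpha.
\end{equation}
Consequently
\[
\norm{\Delta b}^2\ge\norm{C\Delta\bar x}^2+\tfrac2\alpha\ip{\bar\Sigma C^T\Delta\lambda}{C^T\Delta\lambda}.
\]
The first term gives the familiar bound $\norm{C\Delta\bar x}\le\norm{\Delta b}$, which removes the factor $2$ from \eqref{eq:old}. The second gives $\norm{\Delta\bar x}^2\le\frac\alpha2\norm{\bar\Sigma}\norm{\Delta b}^2$, a constant of order $\sqrt\alpha$ for compactly supported priors.
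\end{remark}

By \eqref{eq:quad}, every $\lambda$ with $C^T\lambda\in\Theta_\mu$ is the dual solution for some data. If \eqref{eq:main} holds for all $\alpha$, letting $\alpha\to\infty$ with $\lambda_1,\lambda_2$ fixed therefore gives
\begin{equation}\label{eq:intrinsic}
W_1(\mu_{C^T\lambda_1},\mu_{C^T\lambda_2})\le K\norm{Cx_\mu(C^T\lambda_1)-Cx_\mu(C^T\lambda_2)}.
\end{equation}
If only $\norm{\Delta\bar x}\le K\norm{\Delta b}$ is assumed, we obtain \eqref{eq:intrinsic} with the distance between the means on the left. We call this its image-level form.

\subsection{Probabilistic Interpretation of Stability}

Let $\cM$ be a family of regular priors that is closed under tilting. We call $\cM$ \emph{stable} if, for every matrix $C$ with $d$ columns, there is a $K=K(\cM,C)$ such that \eqref{eq:main} holds for all $\mu\in\cM$, all separable fidelities and all data. A single regular prior is stable if the family of its tilts is. Every member of a stable family is thus stable.

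\begin{theorem}\label{thm:criterion}
For a family $\cM$ of regular priors closed under tilting, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cM$ is stable.
\item[(b)] For every $C$ with one row, \eqref{eq:main} holds with one constant for all $\mu\in\cM$ and all quadratic fidelities.
\item[(c)] For every $c\in\R^d$ there is a $K_c<\infty$ such that
\begin{equation}\label{eq:star}
|\Cov_\mu(f,X_c)|\le K_c\Var_\mu(X_c)\quad\text{for all $\mu\in\cM$ and all $1$-Lipschitz $f$.}
\end{equation}
\end{enumerate}
\end{theorem}

No bound on $K_c$ as a function of $c$ is assumed; even for product priors it is unbounded on the unit sphere. The passage from one row to many is made by the following lemma.

\begin{lemma}\label{lem:rows}
Let $\mathcal S$ be a set of pairs $(\Sigma,\cN)$, where $\Sigma$ is a positive semidefinite $n\times n$ matrix and $\cN$ is a seminorm on $\R^n$. Suppose that for each $c\in\R^n$ there is a $K_c$ with
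\[
\norm{\Sigma c}\le\cN(c)\le K_c\ip{\Sigma c}{c}\qquad\text{for all }(\Sigma,\cN)\in\mathcal S.
\]
Then for each matrix $B$ with $n$ columns there is a $K$ such that $\cN(B^Tz)\le K\norm{B\Sigma B^Tz}$ for all $z$ and all pairs in $\mathcal S$.
\end{lemma}

\begin{proof}
Since $B$ is injective on its row space, it suffices to find, for each subspace $R$, a constant $K_R$ with
\begin{equation}\label{eq:sub}
\cN(u)\le K_R\norm{\Pi_R\Sigma u}\qquad(u\in R,\ (\Sigma,\cN)\in\mathcal S).
\end{equation}
We may assume that $\mathcal S$ is closed under multiplication by positive scalars. We use induction on $\dim R$, the case $R=\{0\}$ being trivial. Write $\Pi=\Pi_R$. The hypothesis, applied to an orthonormal basis of $R$, gives a constant $K'$ with
\begin{equation}\label{eq:trace}
\cN(u)\le K'\operatorname{tr}(\Pi\Sigma\Pi)\norm u\qquad(u\in R).
\end{equation}

If \eqref{eq:sub} fails, there are pairs $(\Sigma_j,\cN_j)$ and $u_j\in R$ with $\cN_j(u_j)>j\norm{\Pi\Sigma_ju_j}$. By \eqref{eq:trace} the traces are positive. After rescaling the pairs and the vectors and passing to a subsequence,
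\[
\operatorname{tr}(\Pi\Sigma_j\Pi)=1,\qquad\cN_j(u_j)=1,\qquad\Pi\Sigma_ju_j\to0,\qquad\Pi\Sigma_j\Pi\to S.
\]
As $S$ has trace one, $R'=R\cap\ker S$ is a proper subspace of $R$. Moreover $\Pi_{R'}\Sigma_j\Pi\to\Pi_{R'}S=0$. Write $u_j=v_j+w_j$ with $v_j\in R'$ and $w_j\in R\cap R'^\perp$. By induction,
\[
\cN_j(v_j)\le K_{R'}\big(\norm{\Pi_{R'}\Sigma_ju_j}+\norm{\Pi_{R'}\Sigma_jw_j}\big)=o(1)(1+\norm{w_j}).
\]
Since $S$ is injective on $R\cap R'^\perp$, there is a $\sigma>0$ such that, for large $j$,
\[
\sigma\norm{w_j}\le\norm{\Pi\Sigma_jw_j}\le\norm{\Pi\Sigma_ju_j}+\cN_j(v_j)=o(1)(1+\norm{w_j}).
\]
Hence $w_j\to0$ and $\cN_j(v_j)\to0$. Now \eqref{eq:trace} gives $1=\cN_j(u_j)\le\cN_j(v_j)+K'\norm{w_j}\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
Clearly (a) implies (b). To obtain (c) from (b), take $C=c^T$, $\lambda_1=0$ and $\lambda_2=t$ in \eqref{eq:intrinsic}, divide by $|t|$, and let $t\to0$ using \eqref{eq:deriv}.

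Assume (c). In the notation of \eqref{eq:secant}, define the seminorm
\[
\cN(c)=\sup_{f\ 1\text{-Lipschitz}}\int_0^1\Cov_{\mu_{\theta_t}}(f,X_c)\dd t.
\]
Testing with linear $f$ and using \eqref{eq:star}, we get $\norm{\bar\Sigma c}\le\cN(c)\le K_c\ip{\bar\Sigma c}{c}$. By \eqref{eq:deriv},
\[
W_1(\bar\rho(b_1),\bar\rho(b_2))=\cN(C^T\Delta\lambda).
\]
Let $r=b-C\bar x$ and $J=\{j:\Delta\lambda_j\ne0\}$. We may assume $J\ne\emptyset$. By \eqref{eq:opt} and the monotonicity of each $\partial g_j$, the diagonal matrix $H$ with entries $\Delta r_j/\Delta\lambda_j$, $j\in J$, is nonnegative. Let $C_J$ consist of the rows of $C$ indexed by $J$, and put $B=[\,C_J\ \ I\,]$ and $z=(\Delta\lambda)_J$. Then
\[
B^Tz=(C^T\Delta\lambda,z),\qquad(\Delta b)_J=B(\bar\Sigma\oplus H)B^Tz.
\]
For $y\ne0$ we have $\norm{Hy}\le\sum_jH_{jj}|y_j|\le\ip{Hy}{y}/\min_{y_j\ne0}|y_j|$. Thus the matrices $\bar\Sigma\oplus H$, paired with the seminorms $(c,y)\mapsto\cN(c)+\norm{Hy}$, satisfy the hypothesis of Lemma \ref{lem:rows} with constants independent of $\mu$, $g$, $b_1$ and $b_2$. The lemma gives $\cN(C^T\Delta\lambda)\le K_J\norm{(\Delta b)_J}$. Taking the maximum over the finitely many sets $J$ proves (a).
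\end{proof}

\section{Stability Analysis for Singular Deconvolution}\label{sec:stab}

We can now state the main result.

\begin{theorem}\label{thm:main}
The following families are stable:
\begin{enumerate}
\item[(i)] all log-concave ridge priors \eqref{eq:ridge} with given filters $a_1,\dots,a_N$;
\item[(ii)] all regular product measures on $\R^d$;
\item[(iii)] all probability measures on a given finite set;
\item[(iv)] the images of the members of a stable family under a given linear map;
\item[(v)] all probability measures proportional to $e^{-U}\mu$, where $\mu$ ranges over a stable family supported in a given compact set $\Omega$, and $U$ is $\ell$-Lipschitz on $\Omega$ for a given $\ell$.
\end{enumerate}
In particular, every prior with a positive Lipschitz density on a full-dimensional polytope is stable.
\end{theorem}

The work lies in (i), for which we need two lemmas. The first says that a path cannot travel far if it is only ever pushed towards finitely many fixed slabs, whatever the strength of the pushes.

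\begin{lemma}\label{lem:sign}
Let $p_1,\dots,p_N$ be unit vectors in a Euclidean space of dimension $n$. Call any intersection of hyperplanes $p_k^\perp$, including the whole space, a flat. Let $\delta$ be the least nonzero value of $\norm{\Pi_Ep_k}$ over all flats $E$ and all $k$. Let $\eta\ge0$, and let $u$ be a $C^1$ path on $[0,\infty)$ with
\[
u(0)=0,\qquad\dot u=-\sum_kq_kp_k,
\]
where $q_k(s)\ip{p_k}{u(s)}\ge0$ whenever $|\ip{p_k}{u(s)}|>\eta$. Then $\norm{u(s)}\le\eta(1+2/\delta)^n$ for all $s$.
\end{lemma}

\begin{proof}
We may assume $\eta>0$, as the case $\eta=0$ follows by taking a limit. Set $r_j=\eta((1+2/\delta)^j-1)$, so that $r_0=0$ and $\delta(r_{j+1}-r_j)=2(r_j+\eta)$. Define
\[
\Phi(u)=\max_{E\text{ flat}}\big\{\norm{\Pi_Eu}^2+r_{\operatorname{codim}E}^2\big\}.
\]
Suppose that a flat $E$ of codimension $j$ attains the maximum at $u=u(s)$. Comparison with the whole space gives $\norm{u-\Pi_Eu}\le r_j$. If $\Pi_Ep_k\ne0$, then $E'=E\cap p_k^\perp$ has codimension $j+1$, and comparison with $E'$ gives
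\[
\frac{\ip{p_k}{\Pi_Eu}^2}{\norm{\Pi_Ep_k}^2}=\norm{\Pi_Eu}^2-\norm{\Pi_{E'}u}^2\ge r_{j+1}^2-r_j^2\ge(r_{j+1}-r_j)^2.
\]
Hence $|\ip{p_k}{\Pi_Eu}|\ge2(r_j+\eta)$. It follows that $\ip{p_k}{u}$ has the same sign as $\ip{p_k}{\Pi_Eu}$ and has modulus greater than $\eta$. Therefore $q_k\ip{p_k}{\Pi_Eu}\ge0$, which is also true when $\Pi_Ep_k=0$. At the time $s$ we thus have
\[
\frac{\mathrm d}{\mathrm ds}\norm{\Pi_Eu}^2=-2\sum_kq_k\ip{p_k}{\Pi_Eu}\le0.
\]
The right derivative of a maximum of finitely many $C^1$ functions is the largest derivative among those attaining the maximum. So $\Phi(u(s))$ is nonincreasing, and $\norm{u(s)}^2\le\Phi(u(s))\le\Phi(0)\le r_n^2$.
\end{proof}

We use this to compare the conditional laws of a ridge prior on parallel hyperplanes.

\begin{lemma}\label{lem:ridge}
Let $d\ge2$ and $\norm c=1$. Write $a_k=h_kc+p_k$ with $p_k\in c^\perp$. Let $\delta$ be the constant of Lemma \ref{lem:sign} for the normalized nonzero $p_k$ in $c^\perp$, and let $h=\max_{p_k\ne0}|h_k|/\norm{p_k}$. Then every prior \eqref{eq:ridge} satisfies \eqref{eq:star} with
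\[
K_c=1+h(1+2/\delta)^{d-1}.
\]
\end{lemma}

\begin{proof}
Suppose first that every $\phi_k$ is strongly convex with Lipschitz derivative; we call this the smooth case. The conditional law $\mu^t$ of $\Pi_{c^\perp}X$ given $X_c=t$ has the potential $z\mapsto\sum_k\phi_k(\ip{p_k}{z}+h_kt)$. The $p_k$ span $c^\perp$, so this potential is strongly convex with Lipschitz gradient. Let $\mathsf B$ be a Brownian motion in $c^\perp$, and let $Z^t$ solve
\[
\dd Z_s^t=-\sum_k\phi_k'\big(\ip{p_k}{Z_s^t}+h_kt\big)p_k\dd s+\sqrt2\dd\mathsf B_s,\qquad Z_0^t=0.
\]
This diffusion has invariant law $\mu^t$. By strong convexity it approaches, exponentially fast, a stationary solution driven by the same Brownian motion. Hence the law of $Z_s^t$ converges to $\mu^t$ in $W_1$ as $s\to\infty$.

Use the same $\mathsf B$ for two values $t,t'$. Then $u=Z^t-Z^{t'}$ is a $C^1$ path with $u(0)=0$ and $\dot u=-\sum_kq_kp_k$, where the monotonicity of $\phi_k'$ gives
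\[
q_k\cdot\big(\ip{p_k}{u}+h_k(t-t')\big)\ge0.
\]
After normalizing the nonzero $p_k$, Lemma \ref{lem:sign} applies to every sample path with $\eta=h|t-t'|$. Letting $s\to\infty$, we obtain $W_1(\mu^t,\mu^{t'})\le(K_c-1)|t-t'|$. For $1$-Lipschitz $f$, the function $\tilde f(t)=\int f(tc+z)\dd\mu^t(z)$ is therefore $K_c$-Lipschitz. By \eqref{eq:copy},
\[
|\Cov_\mu(f,X_c)|=|\Cov_\mu(\tilde f(X_c),X_c)|\le K_c\Var_\mu(X_c).
\]

For general potentials, consider the Moreau envelopes $e_{k,n}(s)=\inf_t\{\phi_k(t)+n(s-t)^2\}$. They are convex, have Lipschitz derivatives, and increase to $\phi_k$. Thus $V_n(x)=\sum_ke_{k,n}(\ip{a_k}{x})$ increases to the potential $V$ of $\mu$. Fix $x_0$ with $V(x_0)<\infty$, and a sphere centred at $x_0$ on which $V>V(x_0)+1$. By compactness, some $V_{n_0}$ exceeds $V(x_0)+1\ge V_{n_0}(x_0)+1$ on this sphere. Being convex, $V_{n_0}$ then grows at least linearly.

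The potentials $e_{k,n}(s)+s^2/n$ belong to the smooth case. The corresponding unnormalized densities converge pointwise to $e^{-V}$ and are dominated by $e^{-V_{n_0}}$ for $n\ge n_0$. Expectations of functions of polynomial growth therefore converge, and \eqref{eq:star} passes to the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Each family consists of regular priors and is closed under tilting. For (iv), with linear map $T$, this follows from $L_{T_\#\mu}=L_\mu\circ T^T$. By Theorem \ref{thm:criterion} it remains to verify \eqref{eq:star} for $c\ne0$.

(i) For $d\ge2$ use Lemma \ref{lem:ridge} and the scaling $K_{tc}=K_c/|t|$. For $d=1$, \eqref{eq:copy} gives $K_c=1/|c|$.

(ii) By independence, $\E[f\mid X_i]$ is a $1$-Lipschitz function of the coordinate $X_i$. Hence
\[
|\Cov(f,X_c)|\le\sum_i|c_i|\Var(X_i)\le\frac{\Var(X_c)}{\min_{c_i\ne0}|c_i|}.
\]

(iii) By \eqref{eq:copy}, any $K_c$ will do that bounds the finitely many ratios $\norm{x-x'}/|\ip{c}{x-x'}|$ with nonzero denominator, where $x,x'$ lie in the given set.

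(iv) The constant $\norm TK_{T^Tc}$ works.

(v) Let $\nu=w\mu$ be the new prior and $\tau=\ell\diam\Omega$. On $\Omega$ we have $e^{-\tau}\le w\le e^\tau$, and $w$ is $\ell e^\tau$-Lipschitz. The function $\tilde f=w(f-\E_\nu[f])$ has $\mu$-mean zero and is $e^\tau(1+\tau)$-Lipschitz on $\Omega$. It extends to $\R^d$ with the same constant. Also $\Var_\mu(X_c)\le\E_\mu[(X_c-\E_\nu[X_c])^2]\le e^\tau\Var_\nu(X_c)$. Therefore
\[
|\Cov_\nu(f,X_c)|=|\Cov_\mu(\tilde f,X_c)|\le e^{2\tau}(1+\tau)K_c\Var_\nu(X_c).
\]

Finally, the uniform measure on a polytope has the form \eqref{eq:ridge}, with the facet normals as filters and convex indicator functions of half-lines as potentials. Applying (v) to its tilts gives the last assertion.
\end{proof}

\subsection{The Size of the Constant}

Lemma \ref{lem:rows} was proved by compactness, so it gives no value for $K$. In two cases we can do without it. For $C\ne0$ let
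\[
\chi(C)=\max_{B}\frac1{\sigma_{\min}(B)},
\]
where $B$ runs over the submatrices formed by linearly independent columns of $C$. For nonsingular $C$ this equals $1/\sigma_{\min}(C)$.

\begin{theorem}\label{thm:size}
Let $C\ne0$ and let the fidelity be quadratic, with $\alpha>0$ arbitrary.
\begin{enumerate}
\item[(i)] Every regular product prior satisfies $\norm{\Delta\bar x}\le\chi(C)\norm{\Delta b}$. No smaller constant works for all $\alpha$ and all uniform priors on boxes.
\item[(ii)] If $C$ and the filters have integer entries of modulus at most $M$, then all priors \eqref{eq:ridge} satisfy \eqref{eq:main} with $K\le(2M)^{\gamma N^\gamma}$, where $\gamma$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\theta=C^T\Delta\lambda$. Since $\bar\Sigma$ is diagonal, \eqref{eq:secant} shows that $\Delta\bar x$ belongs to the polyhedron
\[
\{z: Cz=C\Delta\bar x,\ \ z_i\theta_i\ge0\text{ for all }i,\ \ z_i=0\text{ if }\theta_i=0\}.
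\]
It is bounded, because $\sum_iz_i\theta_i$ is constant on it. The support of a vertex indexes linearly independent columns of $C$. So every vertex, and hence $\Delta\bar x$, has norm at most $\chi(C)\norm{C\Delta\bar x}$. Remark \ref{rem:basic} completes the bound.

Conversely, suppose that $K$ works. Differentiating the image-level form of \eqref{eq:intrinsic} at $0$ gives $\norm{\Sigma C^Tu}\le K\norm{C\Sigma C^Tu}$ for the covariance $\Sigma$ of any box. Take sides of length $1$ in the coordinates corresponding to $B$, and let the other sides shrink to $0$. Then $\norm{B^Tu}\le K\norm{BB^Tu}$ for all $u$. Since $B^T$ is onto, $K\ge1/\sigma_{\min}(B)$.

(ii) Call a quantity \emph{moderate} if it obeys a bound of the stated form; recall that $d\le N$. We claim that, with $\Sigma=\Cov_\mu(X)$ and a moderate $K$,
\begin{equation}\label{eq:infinitesimal}
|\Cov_\mu(f,X_{C^Tu})|\le K\norm{C\Sigma C^Tu}
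\end{equation}
for all priors \eqref{eq:ridge}, all $u$ and all $1$-Lipschitz $f$. This suffices. Indeed, by \eqref{eq:quad} and the inverse function theorem, $\lambda$ is a smooth function of $b$. Along a segment of data, $\dot b=(C\Sigma C^T+I/\alpha)\dot\lambda$, where $\Sigma$ is now the covariance of the ridge measure $\bar\rho(b)$. So $\norm{C\Sigma C^T\dot\lambda}\le\norm{\dot b}$, and \eqref{eq:deriv} and \eqref{eq:infinitesimal} integrate to \eqref{eq:main}.

In proving \eqref{eq:infinitesimal} we may delete dependent rows, so that $C$ has rank $m\le d$. By the approximation in Lemma \ref{lem:ridge}, we may also restrict to the smooth case.

\emph{Step 1: variances are comparable to squared widths.} Translate so that the potential $V$ of $\mu$ is minimal at $0$. Subtracting $\phi_k(0)+\phi_k'(0)s$ from each $\phi_k(s)$ changes $V$ only by a constant, so assume $\phi_k\ge0=\phi_k(0)$. Then
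\[
Q=\{x:\phi_k(\ip{a_k}{x})\le1\text{ for all }k\}
\]
is a polytope with $0$ in its interior and with facet normals among the $\pm a_k$. Let $j_Q$ be its gauge, and let $\omega(c)=\max_{x,y\in Q}\ip{c}{x-y}$.

We have $V\le N$ on $Q$ and $V\ge1$ on $\partial Q$. Convexity then gives $e^{-N}\mathbf 1_Q\le e^{-V}\le e^{1-j_Q}$. Moreover $\int j_Q^ie^{-j_Q}\dd x\le(d+i)!\operatorname{vol}Q$ for $i=0,2$, and $|X_c|\le\omega(c)j_Q(X)$. Hence
\[
\Var_\mu(X_c)\le e^{N+1}(d+2)!\,\omega(c)^2.
\]
For a lower bound, shrink $Q$ by the factor $1/3$ about a maximizer of $X_c$ and about a minimizer. The values of $X_c$ on the two copies are at least $\omega(c)/3$ apart, and each copy has $\mu$-measure at least $\epsilon=3^{-d}e^{-N-1}/d!$. By \eqref{eq:copy}, $\Var_\mu(X_c)\ge\epsilon^2\omega(c)^2/9$.

\emph{Step 2: a well-conditioned integer basis.} The norm $u\mapsto\omega(C^Tu)$ on $\R^m$ is the support function of $CQ-CQ$. The vertices of its unit ball are thus facet normals of $CQ-CQ$. Every edge of this polytope is parallel to the image under $C$ of an edge of $Q$, and every edge of $Q$ is orthogonal to $d-1$ independent filters. Two applications of Cramer's rule show that each vertex of the unit ball is a multiple of an integer vector of moderate length.

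Choose vertices $u_1,\dots,u_m$ that maximize $|\det(u_1,\dots,u_m)|$ over the unit ball (an Auerbach basis). Replacing one $u_i$ by an arbitrary point of the ball shows that
\[
\omega\Big(C^T\sum_it_iu_i\Big)\ge\max_i|t_i|\,\omega(C^Tu_i)\qquad(t\in\R^m).
\]
This survives rescaling, so we take the $u_i$ to be integer vectors of moderate length. Put $c_i=C^Tu_i$. Let $S$ be the covariance matrix of $(X_{c_1},\dots,X_{c_m})$ and $D$ its diagonal part. By Step 1, $S\succeq D/\kappa$ with $\kappa$ moderate. Hence $\det(D^{-1}S)\ge\kappa^{-m}$.

\emph{Step 3: conclusion.} In Lemma \ref{lem:ridge} for the direction of $c_i$, each of the numbers $\norm{p_k}$ and $\norm{\Pi_Ep_k}$ is the distance from $a_k$ to a subspace spanned by $c_i$ and some filters. When nonzero, its square is a ratio of two positive integer Gram determinants of moderate size. So $K_{c_i}$ is moderate; this is also clear if $d=1$.

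Let $y_i=\Cov_\mu(f,X_{c_i})$. Applying \eqref{eq:star} to $f$ and to $X_{c_j}/\norm{c_j}$, we see that $D^{-1}y$ and $D^{-1}S$ have moderate entries. By Step 2 and Cramer's rule, so does $\beta=S^{-1}y$. For $u=\sum_it_iu_i$,
\[
\Cov_\mu(f,X_{C^Tu})=\ip{\beta}{St}=\Big\langle\sum_i\beta_iu_i,\ C\Sigma C^Tu\Big\rangle,
\]
which proves \eqref{eq:infinitesimal}.
\end{proof}

\begin{remark}
Exponential growth cannot be avoided in (ii). The bidiagonal matrix with $1$ on the diagonal and $M$ above it has $\chi(C)\ge M^{d-1}$, and uniform priors on boxes are ridge priors.

Structured blurs can behave much better. Consider horizontal motion blur of length $k\ge2$ on lines of $n\ge k$ pixels, keeping only the averages that lie inside the line. Then $C$ has a null space, and $kC$ is block diagonal with consecutive ones in each row. Such a matrix is totally unimodular, so the inverses of its nonsingular square submatrices have entries in $\{0,\pm1\}$. Working block by block gives $\chi(C)\le kn$.
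\end{remark}

\section{Primal-Dual Recovery at Infinite Fidelity}\label{sec:limit}

In this section the fidelity is quadratic, and we write $\bar\rho_\alpha(b)$ for the minimizer. Let $\mu$ have compact support and let $P=\conv\supp\mu$. Setting $\alpha=\infty$ formally imposes the constraint $C\E_\rho[X]=b$. If $\mu$ has a density and $b\notin\ri CP$, no measure of finite entropy satisfies this constraint, and the corresponding dual problem has no maximizer. For a box prior, this already happens when one noiseless measurement averages a completely black region. The recovery formula nevertheless has a limit.

\begin{theorem}\label{thm:limit}
Let $\mu$ be a stable prior with compact support, let $C$ be arbitrary, and let $K$ be the constant in \eqref{eq:main}. For $b\in\R^m$, let $p$ be the point of $CP$ nearest to $b$.
\begin{enumerate}
\item[(i)] As $\alpha\to\infty$, $\bar\rho_\alpha(b)$ converges in $W_1$ to a measure $\bar\rho_\infty(b)$ whose mean is mapped to $p$ by $C$. The map $b\mapsto\bar\rho_\infty(b)$ is $K$-Lipschitz.
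\item[(ii)] Suppose that $P$ is a full-dimensional polytope and $\dd\mu\propto e^{-U}\mathbf 1_P\dd x$, with $U$ $\ell$-Lipschitz. Let $G$ be the face of $CP$ with $p\in\ri G$, and put $F=P\cap C^{-1}G$. Let $\mu^F$ be the probability measure with density proportional to $e^{-U}$ with respect to $(\dim F)$-dimensional volume on $F$. Then the problem
\begin{equation}\label{eq:facedual}
\max_{\lambda\in\R^m}\big\{\ip p\lambda-L_{\mu^F}(C^T\lambda)\big\}
\end{equation}
has a solution, and every solution $\bar\lambda$ gives $\bar\rho_\infty(b)=(\mu^F)_{C^T\bar\lambda}$. Moreover, for all $b'\in\R^m$ and $\alpha>0$,
\begin{equation}\label{eq:rate}
W_1\big(\bar\rho_\alpha(b'),\bar\rho_\infty(b)\big)\le K\bigg(\norm{b'-b}+\sqrt{\frac{d+\ell\diam P}{\alpha}}\,\bigg).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $y_\alpha=C\E_{\bar\rho_\alpha(b)}[X]\in CP$. Comparing the minimizer with a tilt gives
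\[
\norm{b-y_\alpha}^2\le\norm{b-Cx_\mu(\theta)}^2+\tfrac2\alpha\cK(\mu_\theta,\mu).
\]
By \eqref{eq:range} it follows that $\norm{b-y_\alpha}\to\norm{b-p}$, so $y_\alpha\to p$. By \eqref{eq:intrinsic}, the measures $\bar\rho_\alpha(b)$ are Cauchy as $\alpha\to\infty$, and their limit satisfies
\begin{equation}\label{eq:tolimit}
W_1\big(\mu_{C^T\lambda},\bar\rho_\infty(b)\big)\le K\norm{Cx_\mu(C^T\lambda)-p}\qquad(\lambda\in\R^m).
\end{equation}
The Lipschitz bound is the limit of \eqref{eq:main}.

(ii) The image of $\mu^F$ under $C$ has support $CF=G$. By \eqref{eq:range} there is a $\bar\lambda$ with $Cx_{\mu^F}(C^T\bar\lambda)=p$, and this equation characterizes the solutions of \eqref{eq:facedual}. Choose $\xi$ such that $G$ is the set of maximizers of $\ip\xi\cdot$ on $CP$. Then $F$ is the set of maximizers of $\ip{C^T\xi}{\cdot}$ on $P$. We claim that
\begin{equation}\label{eq:laplace}
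\mu_{C^T(\bar\lambda+s\xi)}\to(\mu^F)_{C^T\bar\lambda}\quad\text{weakly as }s\to\infty.
\end{equation}
Given this, the right side of \eqref{eq:tolimit} tends to zero along $\lambda=\bar\lambda+s\xi$, and the recovery formula follows.

The claim is trivial if $F=P$. Otherwise translate so that $0\in\ri F$, and let $E=\operatorname{span}F$. The tangent cone of $P$ at every point of $\ri F$ is $E+T$, for one full-dimensional polyhedral cone $T$ in $E^\perp$. We have $\ip{C^T\xi}{z}<0$ on $T\setminus\{0\}$, so $e^{\ip{C^T\xi}{z}}$ is integrable on $T$. Substitute $x=y+z/s$ with $y\in E$ and $z\in E^\perp$. The indicator $\mathbf 1_P(y+z/s)$ tends almost everywhere to $\mathbf 1_F(y)\mathbf 1_T(z)$, and it vanishes unless $\norm y\le\diam P$ and $z\in T$. For continuous $\varphi$ on $P$, dominated convergence gives
\[
s^{d-\dim F}\int_P\varphi(x)e^{s\ip{C^T\xi}{x}}\dd x\ \longrightarrow\ \int_F\varphi(y)\dd y\int_Te^{\ip{C^T\xi}{z}}\dd z.
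\]
Take $\varphi=fe^{\ip{C^T\bar\lambda}{\cdot}-U}$ with $f$ continuous, and divide by the case $f=1$. This proves \eqref{eq:laplace}.

For the rate, put $\tau=\ell\diam P$. We show that
\begin{equation}\label{eq:gap}
\ip{\theta}{v-x_\mu(\theta)}\le d+\tau\qquad(v\in P,\ \theta\in\R^d).
\end{equation}
For $U=0$ this is the familiar gap bound for the entropic barrier (cf.\ \cite{BE}). Let $I(s)=\int_Pe^{s\ip{\theta}{x-v}-U(x)}\dd x$. Restricting the integral $I(1)$ to $v+s(P-v)$ and changing variables, we get
\[
I(1)\ge s^de^{-(1-s)\tau}I(s)\qquad(0<s\le1).
\]
The logarithmic derivative of the right side at $s=1$ is therefore nonnegative, which is \eqref{eq:gap}.

Now choose $v\in P$ with $Cv=p$. By \eqref{eq:quad}, $\bar\rho_\alpha(b)=\mu_\theta$ with $\theta=\alpha C^T(b-y_\alpha)$. Since $p$ is the projection of $b$ onto $CP$, we have $\ip{b-p}{p-y_\alpha}\ge0$. Hence
\[
\alpha\norm{p-y_\alpha}^2\le\alpha\ip{b-y_\alpha}{p-y_\alpha}\le d+\tau.
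\]
Together with \eqref{eq:tolimit} and \eqref{eq:main}, this proves \eqref{eq:rate}.
\end{proof}

\begin{remark}\label{rem:rate}
The exponent in \eqref{eq:rate} is sharp. Take $\mu$ uniform on $[0,1]$, $C=1$ and $b=0$, so that $\bar\rho_\infty(0)$ is the point mass at $0$. The dual solution $-s$ satisfies $s/\alpha=\bar x=1/s-1/(e^s-1)$. Hence $s\sim\sqrt\alpha$, and the distance to the limit is $\bar x\sim\alpha^{-1/2}$.
\end{remark}

\section{The Role of the Prior}\label{sec:prior}

When $C$ is nonsingular, \eqref{eq:old} holds whatever the prior. When $C$ is singular, both the shape of the support and the regularity of the density matter, already at the image level.

\begin{theorem}\label{thm:polytope}
Let $\mu$ have compact support. Suppose that for every $C$ with one row there is a $K$ such that $\norm{\Delta\bar x}\le K\norm{\Delta b}$ for all quadratic fidelities, with any tilt of $\mu$ as prior. Then $P=\conv\supp\mu$ is a polytope.
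\end{theorem}

\begin{proof}
Let $h_P$ be the support function of $P$, and let $F_c$ be the set of maximizers of $\ip c\cdot$ on $P$. The image-level form of \eqref{eq:intrinsic}, for the prior $\mu_\theta$ and $C=c^T$, gives a $K_c>0$ with
\[
\norm{x_\mu(\theta+sc)-x_\mu(\theta)}\le K_c|\ip{c}{x_\mu(\theta+sc)-x_\mu(\theta)}|\qquad(\theta\in\R^d,\ s\in\R).
\]
As $s\to\infty$, the mean of $X_c$ under $\mu_{\theta+sc}$ tends to its essential supremum $h_P(c)$. So the limit points of $x_\mu(\theta+sc)$ lie in $F_c$. By \eqref{eq:range} and continuity,
\begin{equation}\label{eq:sharp}
\operatorname{dist}(x,F_c)\le K_c\big(h_P(c)-\ip cx\big)\qquad(x\in P).
\end{equation}
In the terminology of \cite{BF}, every linear functional has a weak sharp maximum on $P$. We show by induction on the dimension that a compact convex set with this property is a polytope. Dimension zero is trivial.

Let $\norm u<1/K_c$ and $x\in P\setminus F_c$, and let $y$ be the point of $F_c$ nearest to $x$. By \eqref{eq:sharp},
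\[
\ip{c+u}{y-x}\ge(1/K_c-\norm u)\norm{y-x}>0.
\]
Hence $F_{c+u}$ is the set of maximizers of $\ip u\cdot$ on $F_c$. Restricted to $F_c$, inequality \eqref{eq:sharp} for $c+u$ is therefore the same inequality for the set $F_c$ and the vector $u$. By scaling $u$, we see that $F_c$ inherits the property.

Cover the unit sphere of $\operatorname{span}(P-P)$ by finitely many open balls with centres $c_i$ on this sphere and radii $1/K_{c_i}$. Every linear functional then attains its maximum over $P$ on some $F_{c_i}$, so $P=\conv\bigcup_iF_{c_i}$. Each $F_{c_i}$ has smaller dimension than $P$, and is a polytope by induction.
\end{proof}

The tilts cannot be omitted from the hypothesis. For the uniform prior on a centred ball, symmetry places $\bar x$ in the row space of $C$, and Remark \ref{rem:basic} gives an image-level constant independent of $\alpha$. The next example, however, involves a single untilted prior.

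\begin{example}\label{ex:holder}
Let $\mu$ have density $\frac12+\frac14x_2\psi(x_1)$ on $[0,1]\times[-1,1]$, where $|\psi|\le1$, and let $C=(1\ \ 0)$. Under the tilt by $(-s,0)$, the variable $sX_1$ is standard exponential conditioned on $[0,s]$, and $\E[X_2\mid X_1]=\psi(X_1)/6$.

Take $\psi(t)=t^\beta$ with $0<\beta<1$. The density is then positive and $\beta$-H\"older, and as $s\to\infty$,
\[
\E[X_1]\sim s^{-1},\qquad\E[X_2]\sim\tfrac16\Gamma(1+\beta)s^{-\beta}.
\]
By \eqref{eq:quad}, the values $s=\sqrt\alpha$ and $s=2\sqrt\alpha$ correspond to data at distance $O(\alpha^{-1/2})$. The two means are at distance of order $\alpha^{-\beta/2}$. The Lipschitz constant of $\bar x$ thus grows at least like $\alpha^{(1-\beta)/2}$. So Lipschitz continuity of the density in Theorem \ref{thm:main} cannot be replaced by H\"older continuity of any lower order.

Take instead $\psi(t)=\sin\log t$ and $b=0$. As in Remark \ref{rem:rate}, $s$ tends continuously to infinity with $\alpha$, while
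\[
\E[X_2]=\tfrac16\operatorname{Im}\big(\Gamma(1+\mathrm i)s^{-\mathrm i}\big)+o(1).
\]
For this density, which is bounded above and below, the MEM image has no limit as $\alpha\to\infty$.
\end{example}

\section{Conclusion}

For a family of regular priors closed under tilting, a covariance inequality for single measurements decides whether MEM recovery is stable for all blurs, uniformly in the fidelity. Log-concave ridge priors with fixed filters satisfy it, as do positive Lipschitz densities on polytopes. For the latter, the infinite-fidelity solution is again recovered from a finite-dimensional dual problem, now posed on a face. The constants depend on the blur and on the dimension, and can be exponentially large. We have not determined when they are small for correlated priors, for instance for total variation priors under motion blur.

\end{document}
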